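\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rwc}{R^{\mathrm{wc}}_{T,1}}
\newcommand{\SWUCB}{\mathrm{SW\text{-}UCB}}
\newcommand{\calE}{\mathcal{E}}

\title{Fooling Sliding-Window UCB without an Index Lock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Mendelson and Tadmor for
sliding-window UCB: with $K\geq2$ arms, horizon $T$, and any window
$K\leq\tau\leq T$, the worst-case dynamic regret over instances that change at
most once satisfies
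\[
 \Rwc(\SWUCB_\tau)\geq\frac1{20}\min\!\left\{T,(K\ln T)^{1/3}T^{2/3}\right\}.
\]
The constant and the range of parameters are those of the original theorem.
For a short window, we tile the horizon by intervals in which at least a fifth
of the selections are suboptimal.  For a long window, we lower the reward of
the best arm and observe that small regret would keep its empirical mean too
high for the policy to leave it.  A single dichotomy joins the two arguments,
and no small parameter values need separate treatment.  The proof also shows
that the bound holds on every sample path, however ties are broken.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit problem, a learner repeatedly chooses among $K$ arms
and sees the reward of its own choice alone.  If the rewards can change, old
observations may be misleading.  Sliding-window UCB (SW-UCB), due to
\citet{gm2011}, responds by computing its indices from the last $\tau$ rounds
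only.

\citet{mt2025} proved that this remedy has a price that no choice of $\tau$
avoids.  Over instances with at most one breakpoint,
\begin{equation}\label{eq:intro-main}
 \Rwc(\SWUCB_\tau)\geq\frac1{20}\min\!\left\{T,(K\ln T)^{1/3}T^{2/3}\right\},
 \qquad K\leq\tau\leq T.
\end{equation}
Other policies achieve $O(\sqrt{KT\ln(KT)})$ on the same class
\citep{auer2002b}, so SW-UCB is not minimax optimal there.

Their proof uses a stationary instance against short windows and an
\emph{index lock} against long ones.  To build the lock, they equalize the arm
counts, choose the new best arm according to the tie-breaking probabilities,
and show by induction that a wrong arm, once chosen, is chosen for the rest of
the first window.  Reaching the constant $1/20$ then takes a numerical case
analysis.

We show that there is no need to determine which arms the policy selects.  Let
one arm be best for half a window and worthless afterwards.  If the regret is
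small, this arm is selected often before the change and seldom after it, so
its empirical mean stays high.  But a high empirical mean limits every other
arm to $O(\ln\tau)$ selections, too few to fill the second half of a long
window.  This contradiction replaces the lock.

The paper makes three contributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
 \item We replace the index lock by the argument just described.  It uses no
 balancing phase, induction, or probability, and its rewards are $0$, $1/3$,
 and $1$.
 \item We count the suboptimal selections on the stationary instance by one
 tiling, which handles full and partly filled windows alike and has no boundary
 loss.
 \item We deduce \eqref{eq:intro-main} from one dichotomy, by fixing the gap
 from the target bound instead of the window.  The conclusion holds for every
 run, whereas the original holds in expectation.
\end{enumerate}

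\section{Related work}\label{sec:related}

The closest work is \citet{mt2025}, which contains the only earlier proof of
\eqref{eq:intro-main} known to us.  We take from it the plan of using two
deterministic instances, the stationary small-gap instance, and the observation
that the best arm of that instance is selected only when the window holds many
suboptimal selections.  Our breakpoint instance is an example of what they call
belief inertia.  Lowering the reward of the best arm is a familiar device,
which they use against Explore-Then-Commit.  None of their results is assumed
below.

\citet{gm2011} give gap-dependent upper bounds for SW-UCB, and
\citet{russac2021} give gap-free ones with exponent $2/3$ in $T$.  The former
also show that logarithmic stationary regret forces regret of order $T/\ln T$
on an instance with two breakpoints.  Here only one breakpoint is allowed, and
no logarithm may be lost.  In the full-information setting, \citet{sv2024} show
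that learners recalling $\tau$ rounds have worst-case regret
$\Omega(\tau^{-1/2})$ per round, and they use reward reversals to defeat
windowed mean-based algorithms.

Two standard techniques appear in the proof.  Bounding the number of selections
of an arm through the size of its bonus comes from the upper-bound analysis of
UCB \citep{auer2002a}.  Greedy tiling by intervals with a large average comes
from elementary proofs of the ergodic theorem \citep{kw1982,tserunyan2018}.

\section{Model and notation}\label{sec:model}

An instance $\nu$ assigns to each arm $i\in\{1,\ldots,K\}$ and round
$t\in\{1,\ldots,T\}$ a reward distribution on $[0,1]$ with mean $\mu_{i,t}$.
Round $t$ is a breakpoint if its distributions differ from those of round
$t-1$.  We write $\calE_{T,1}$ for the instances with zero or one breakpoint.
For a policy $\pi$ that selects arms $A_1,\ldots,A_T$, define
\begin{equation}\label{eq:regret}
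 \Rwc(\pi):=\sup_{\nu\in\calE_{T,1}}
 \E_\nu\!\left[\sum_{t=1}^T\Bigl(\max_i\mu_{i,t}-\mu_{A_t,t}\Bigr)\right].
\end{equation}
The sum inside the expectation is the \emph{regret} of the sequence
$A_1,\ldots,A_T$; all its terms are nonnegative.  Both of our instances are
deterministic, meaning that each reward equals its mean.

\section{Organization}\label{sec:organization}

Section~\ref{sec:swucb} defines the policy and states the theorem.  The entire
proof is in Sections~\ref{sec:stationary}--\ref{sec:proof}.
Appendix~\ref{app:comparison} compares it with the original proof.

\section{Sliding-window UCB}\label{sec:swucb}

\subsection{Algorithm and scope}

We use the conventions of \citet{mt2025}.  Throughout, $K,\tau,T$ are integers
with
\begin{equation}\label{eq:basic}
 2\leq K\leq\tau\leq T.
\end{equation}
The window of round $t$ is $W_t:=\{\max\{1,t-\tau\},\ldots,t-1\}$, so
$|W_t|=\min\{\tau,t-1\}$.  Let $N_{i,t}$ be the number of rounds of $W_t$ in
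which arm $i$ was selected, and let $\widehat\mu_{i,t}$ be its average reward
in those rounds.  The policy $\SWUCB_\tau$ takes $A_t=t$ for $t\leq K$.  For
$t>K$ it takes an arm that maximizes
\begin{equation}\label{eq:index}
 U_{i,t}:=\widehat\mu_{i,t}+\sqrt{\frac{2\ln|W_t|}{N_{i,t}}},
\end{equation}
where $U_{i,t}:=+\infty$ when $N_{i,t}=0$.  The square root is the
\emph{bonus} of arm $i$.

A \emph{run} on a deterministic instance is any sequence $A_1,\ldots,A_T$ that
obeys these rules.  A lower bound on the regret of every run is also a lower
bound on the expectation in \eqref{eq:regret}, under any tie-breaking rule.

\subsection{Main result}

\begin{theorem}[Mendelson--Tadmor bound, pathwise form]\label{thm:uniform}
Assume \eqref{eq:basic}, and put
$M:=\min\{T,(K\ln T)^{1/3}T^{2/3}\}$.  There is a deterministic instance in
$\calE_{T,1}$ on which every run of $\SWUCB_\tau$ has regret at least $M/20$.
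In particular,
\begin{equation}\label{eq:uniform}
 \boxed{\Rwc(\SWUCB_\tau)\geq
 \frac1{20}\min\!\left\{T,(K\ln T)^{1/3}T^{2/3}\right\}.}
\end{equation}
\end{theorem}

\subsection{Proof intuition and proof map}

\paragraph{Proof intuition.}
A window too short to resolve a gap $\Delta$ wastes a fifth of all rounds.  We
choose $\Delta$ so that this costs exactly $M/20$.  Any other window is longer
than $M$, and one breakpoint then costs a twentieth of its length.

\paragraph{Proof map.}
Proposition~\ref{prop:short} treats short windows,
Proposition~\ref{prop:long} treats long windows, and Section~\ref{sec:proof}
checks that one of them always suffices.  The only calculus we use is that
$x/\ln x$ increases on $[e,\infty)$.

\subsection{Tiling the stationary small-gap instance}\label{sec:stationary}

\paragraph{Proof intuition.}
Each selection of the best arm is preceded by a window with many suboptimal
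selections.  These windows overlap, but reading the run backwards picks out
disjoint ones.  We make the last arm the best, so that the initialization fits
the same pattern.

\begin{proposition}[Short windows]\label{prop:short}
Let $\Delta\in(0,1]$ satisfy
\begin{equation}\label{eq:short}
 \frac{\tau}{\ln\tau}<\frac{5(K-1)}{2\Delta^2}.
\end{equation}
On the stationary instance with rewards $(0,\ldots,0,\Delta)$, every run has
regret at least $\Delta T/5$.
\end{proposition}

\begin{proof}
Call round $t$ a \emph{mistake} if $A_t\neq K$.  We claim that every round $t$
is the last round of an interval in which at least a fifth of the rounds are
mistakes.  Given the claim, remove such an interval ending at $T$, then one
ending at the last remaining round, and so on.  This partitions
$\{1,\ldots,T\}$, so there are at least $T/5$ mistakes, each costing $\Delta$.

If $t$ is a mistake, take the interval $\{t\}$.  Otherwise take
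$W_t\cup\{t\}$.  Let $w:=|W_t|$, and let $Q$ be the number of mistakes in
$W_t$.  We need $5Q\geq w+1$, that is, $5Q>w$.  For $t=K$ this holds because
$Q=w=K-1$.  For $t>K$, suppose that $5Q\leq w$.  Then $N_{K,t}\geq4w/5$, and
some arm $j\neq K$ has
\[
 N_{j,t}\leq\frac{w}{5(K-1)}\leq\frac{N_{K,t}}4.
\]
Since $U_{j,t}\leq U_{K,t}<\infty$, we have $N_{j,t}\geq1$, and hence
$5\leq w\leq\tau$.  The index of arm $j$ equals its bonus, and the bonus of
arm $K$ is at most half as large.  Thus
$U_{j,t}\leq U_{K,t}\leq\Delta+U_{j,t}/2$, which gives
\[
 \Delta^2\geq\frac{U_{j,t}^2}{4}=\frac{\ln w}{2N_{j,t}}
 \geq\frac{5(K-1)\ln w}{2w}\geq\frac{5(K-1)\ln\tau}{2\tau}.
\]
This contradicts \eqref{eq:short} and proves the claim.
\end{proof}

\subsection{A one-breakpoint reward drop}\label{sec:drop}

\paragraph{Proof intuition.}
Nothing is forgotten during the first $\tau$ rounds.  If arm~$1$ stops paying
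halfway through them, its empirical mean can fall only through further
selections of arm~$1$, and each of these adds to the regret.

\begin{proposition}[Long windows]\label{prop:long}
Suppose that
\begin{equation}\label{eq:long}
 \frac{\tau}{\ln\tau}\geq40(K-1).
\end{equation}
Let the rewards be $(1,0,\ldots,0)$ through round $m:=\lceil\tau/2\rceil$ and
$(0,\frac13,\ldots,\frac13)$ afterwards.  Then every run has regret at least
$\tau/20$ in its first $\tau$ rounds.
\end{proposition}

\begin{proof}
By \eqref{eq:long}, $\tau\geq40\ln2>e$, so $\ln\tau>1$.  Let arm~$1$ be
selected $p$ times in rounds $1,\ldots,m$ and $q$ times in rounds
$m+1,\ldots,\tau$.  The regret of the first $\tau$ rounds is $(m-p)+q/3$.
Suppose it is less than $\tau/20$.  Then $p>9\tau/20$ and $q<3\tau/20$.  For
$K<t\leq\tau$ the window is the whole past, so $\widehat\mu_{1,t}$ equals
either $1$ or $p/(p+q')$ with $q'\leq q$.  Therefore
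\begin{equation}\label{eq:high}
 U_{1,t}\geq\frac{p}{p+q}>\frac34,\qquad K<t\leq\tau.
\end{equation}
The other $K-1$ arms share at least
\[
 \tau-m-q>\frac{7\tau}{20}-\frac12\geq14(K-1)\ln\tau-\frac12
\]
of the first $\tau$ rounds, so some arm $j\neq1$ receives more than
$14\ln\tau-\frac12$ of them.  Let $t$ be the last of these rounds with
$A_t=j$.  Then $N_{j,t}>14\ln\tau-\frac32>12\ln\tau$, and in particular $t>K$.
Arm $j$ never pays more than $1/3$, so
\[
 U_{j,t}<\frac13+\frac1{\sqrt6}<\frac13+\frac5{12}=\frac34.
\]
By \eqref{eq:high}, arm $j$ cannot be selected in round $t$, a contradiction.
\end{proof}

\subsection{Proof of the window-uniform theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $\Delta:=M/(4T)\leq1/4$.  If \eqref{eq:short} holds, then
Proposition~\ref{prop:short} gives regret at least $\Delta T/5=M/20$.
Otherwise,
\begin{equation}\label{eq:otherwise}
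 \frac{\tau}{\ln\tau}\geq40(K-1)\frac{T^2}{M^2}.
\end{equation}
Since $M\leq T$, condition \eqref{eq:long} holds.  Hence $\tau>e$, and
Proposition~\ref{prop:long} gives regret at least $\tau/20$.  It remains to
show that $\tau>M$.  By definition $M^3\leq KT^2\ln T$, and $M\geq T^{2/3}$
because $K\ln T\geq2\ln2>1$.  So \eqref{eq:otherwise} yields
\[
 \frac{\tau}{\ln\tau}\geq\frac{20KT^2}{M^2}\geq\frac{20M}{\ln T}
 >\frac{M}{\ln M}.
\]
As $x/\ln x$ increases on $[\tau,\infty)$, this rules out $M\geq\tau$.
\end{proof}

\subsection{Consequences}

The two propositions also give a bound for each individual window.

\begin{corollary}[Prescribed window]\label{cor:window}
Under \eqref{eq:basic},
\[
 \Rwc(\SWUCB_\tau)\geq\max\!\left\{\frac{\tau}{20},\;
 \frac T5\min\!\left\{1,\sqrt{\frac{5(K-1)\ln\tau}{2\tau}}\right\}\right\}.
\]
\end{corollary}

\begin{proof}
For $\Delta=1/4$, conditions \eqref{eq:short} and \eqref{eq:long} are
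complementary, so one of the propositions gives at least $\tau/20$.  For the
second term, let $\Delta$ in Proposition~\ref{prop:short} increase to the
displayed minimum.
\end{proof}

\begin{remark}[Two instances serve all windows]
Fix $K$ and $T$, and let $\Delta=M/(4T)$.  The stationary instance does not
depend on $\tau$ and covers every window satisfying \eqref{eq:short}.  If some
admissible window violates \eqref{eq:short}, let $\tau_0$ be the smallest.  All
windows $\tau\geq\tau_0$ use the same indices during the first $\tau_0$ rounds,
so the breakpoint instance for $\tau_0$ costs each of them at least
$\tau_0/20>M/20$.  Thus one pair of instances proves \eqref{eq:uniform} for
all windows and all tie-breaking rules.
\end{remark}

\appendix

\section{Comparison with the original proof}\label{app:comparison}

\citet{mt2025} reach \eqref{eq:uniform} through eight auxiliary statements:
four lemmas, two propositions, a corollary, and an intermediate theorem.  This
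appendix explains why two propositions are enough here.  It is not part of the
proof.

\paragraph{The stationary instance.}
Their double count covers full windows only and finds $3(T-\tau)/23$ mistakes.
A second lemma treats the initial rounds by looking back from the last optimal
selection among them, and the two counts together give $3T/43$.  The tiling
can be viewed as repeating that backward step across the whole horizon.  It
makes the double count unnecessary and finds $T/5$ mistakes.

\paragraph{The breakpoint instance.}
Their lock needs equal arm counts, a reward tuned to the bonus, a best arm
chosen against the tie-breaking rule, and an induction on an index inequality.
It gives expected regret at least $\gamma\tau$, where
$\gamma=(1-\sqrt{8/11})/6<1/40$.  Proposition~\ref{prop:long} tracks only the
two counts $p$ and $q$, and it gives $\tau/20$ on every run.

\paragraph{The combination.}
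Their gap depends on the window and is capped at $1$.  Where the lock is
infeasible, their stationary bound exceeds $T/20$ only narrowly, which leads to
separate checks for $K=2$, $\tau\in\{30,31\}$, $\tau\leq5$, and $T\leq10$.
The final balance splits again at $\tau=\sqrt T$.  Here the tiling is efficient
enough to give $T/20$ exactly up to the threshold \eqref{eq:long}, and the gap
$M/(4T)$ needs no cap, so none of these cases arises.

\end{document}
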